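# Exact calibration domains and optimal excess risk bounds for multiclass loss functions with variable margins

Claude

*Autonomous unpublished manuscript*

**Abstract:** Rodriguez-Lujan and Huerta proved that the $L$-class hinge loss with margin $\lambda$ on the positive examples is classification calibrated when $\lambda\notin[0,(L-2)/2]$. We make this theorem quantitative and extend it to sum-to-zero loss functions in which each class has its own convex monotone penalties for positive and negative examples. For every such loss, we give a closed formula for the best constant in a linear bound between the excess misclassification risk and the excess surrogate risk. No symmetry or smoothness is assumed. The formula decides whether a linear bound exists and, for piecewise linear penalties, whether the loss is calibrated. In particular, it yields the complete calibration domain of hinge losses with class-dependent margins and weights. For the original family and every real $\lambda$, we also compute the optimal nonlinear bound. In the uncalibrated interval, the largest excess error of a surrogate risk minimizer is exactly $1/(1+\lceil L/(\lambda+1)\rceil)$.

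**MSC subject classifications:** 62H30, 68T10.

**Keywords and phrases:** Multiclass classification, classification calibration, Fisher consistency, excess risk bounds, hinge loss functions, Support Vector Machine.

## 1. Introduction

Large-margin classifiers are trained with a convex surrogate loss, but they are judged by their misclassification rate. Classification calibration guarantees that driving the surrogate risk to its infimum also drives the misclassification risk to the Bayes risk [3, 15, 19]. It does not say how small the excess surrogate risk must be to reach a given accuracy, nor how much accuracy an uncalibrated loss can lose. For binary margin losses, Bartlett et al. [3] answer both questions with an optimal excess risk bound. Multiclass problems are harder because the decision functions of different classes interact.

One line of research asks which multiclass hinge losses are calibrated. Lee et al. [7] obtain a calibrated loss by penalizing only the negative examples of each class. Liu and Yuan [8] add a hinge with margin $L-1$ for the positive examples, where $L$ is the number of classes. Rodriguez-Lujan and Huerta [12] let this margin be any real number $\lambda$, and they show that calibration holds precisely outside $[0,(L-2)/2]$. These results are qualitative, and they treat all classes alike.

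A second line seeks linear excess risk bounds, which transfer convergence rates from the surrogate risk to the misclassification risk. Frongillo and Waggoner [5] prove that every consistent polyhedral loss has such a bound, and that smooth, locally strongly convex losses do not. Mohri and Zhong [9] construct smooth losses with linear bounds by making them affine around the origin. These results do not characterize the convex sum-to-zero losses that admit a linear bound, and they do not give the best constant for those losses in closed form.

This paper provides the following results:

- A formula for the optimal linear constant of every sum-to-zero loss built from class-dependent convex monotone penalties (Theorem 3). An affine piece around the origin is necessary, and the formula states exactly how long it must be.
- The complete calibration domain of all piecewise linear losses of this form, including a hinge family with $4L$ parameters (Corollary 4). Theorem 2 of [12] is the qualitative content of a one-parameter special case.
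- The optimal nonlinear excess risk bound for the loss of [12] at every $\lambda$, and for every calibrated reweighting of its two terms (Theorem 5). This also gives the exact cost of using an uncalibrated margin (Corollary 6).
- A proof that the hinge loss with $\lambda=L/2$ has the best normalized linear constant in the whole convex family (Proposition 7).

Section 2 defines calibration and the optimal bounds. Section 3 introduces the loss functions and relates them to earlier work. Sections 4 and 5 state the two theorems, Section 6 compares choices of the margin, and Section 7 concludes. Appendices A and B contain the detailed proofs.

## 2. Classification calibration and excess risk bounds

Throughout, $L\ge3$. Let $\Delta_L$ be the probability simplex, let $e_1,\dots,e_L$ be its vertices, and let $\mathcal Z=\{f\in\mathbb R^L:\sum_l f_l=0\}$. A class $j$ is a *winner* of $f\in\mathcal Z$ if $f_j=\max_l f_l$. A winner always has $f_j\ge0$. The classifier predicts a winner, with ties broken by any fixed rule.

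For continuous loss functions $\Psi_y:\mathcal Z\to[0,\infty)$ and $P\in\Delta_L$, write $P_{\max}=\max_lP_l$ and

$$
C(P,f)=\sum_{y}P_y\Psi_y(f),\qquad \mathcal E(P,f)=C(P,f)-\inf_{\tilde f\in\mathcal Z}C(P,\tilde f).
$$

**Definition 1** ([15, 19]). *The loss $\Psi$ is classification calibrated if, whenever $P_j<P_{\max}$, the infimum of $\mathcal E(P,f)$ over all $f$ with winner $j$ is positive.*

This is the form of the definition that is equivalent to Bayes consistency [10, 15, 19]. It allows tied and vanishing probabilities, and it does not require a unique minimizer.

Let $\kappa$ be the greatest constant, and $\psi$ the greatest convex function on $[0,1]$, such that

$$
\kappa\,(P_{\max}-P_j)\le\mathcal E(P,f),\qquad \psi(P_{\max}-P_j)\le\mathcal E(P,f) \tag{1}
$$

for all $P$, all $f$, and all winners $j$ of $f$. We call $\kappa$ the *optimal linear constant* and $\psi$ the *optimal transfer function*.

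Now consider a distribution on $\mathcal X\times\{1,\dots,L\}$ and a measurable $f:\mathcal X\to\mathcal Z$. Let $R(f)$ and $R_\Psi(f)$ be its misclassification risk and its $\Psi$-risk, and let $R^*$ and $R_\Psi^*$ be their infima over all measurable functions. As in [3, 13], integrating Eq. (1) and applying Jensen's inequality gives

$$
\kappa\,\big(R(f)-R^*\big)\le\psi\big(R(f)-R^*\big)\le R_\Psi(f)-R_\Psi^*. \tag{2}
$$

No larger constant or convex function is valid for all distributions. Indeed, a distribution concentrated on one input recovers Eq. (1), since an arbitrarily small perturbation makes any winner unique.

## 3. Family of loss functions with class-dependent penalties

We study the loss functions

$$
\Psi_y(f)=\phi_y(f_y)+\sum_{l\ne y}\chi_l(f_l),\qquad f\in\mathcal Z. \tag{3}
$$

The penalties $\phi_l,\chi_l:\mathbb R\to[0,\infty)$ are convex. Each $\phi_l$ is nonincreasing, and each $\chi_l$ is nondecreasing and nonconstant. A prime on a penalty denotes its right derivative.

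With $[t]_+=\max\{t,0\}$, the hinge members of this family are

$$
\Psi_y(f)=w_y[\lambda_y-f_y]_++\sum_{l\ne y}\rho_l[\beta_l+f_l]_+,\qquad \lambda_l\in\mathbb R,\quad w_l,\rho_l,\beta_l>0. \tag{4}
$$

When the parameters do not depend on the class, rescaling reduces Eq. (4) to

$$
\Psi_y(f)=w[\lambda-f_y]_++\sum_{l\ne y}[1+f_l]_+. \tag{5}
$$

### 3.1. Relation to other multiclass loss functions and bounds

The $\lambda$-SVM loss of Rodriguez-Lujan and Huerta is Eq. (5) with $w=1$. They prove calibration for $\lambda<0$ and $\lambda>(L-2)/2$, and its failure in between [12, Theorem 2 and Lemma 7]. Their analysis of the minimizers through the Karush–Kuhn–Tucker (KKT) conditions is the starting point of our Appendix B. The choice $w=\lambda=1$ gives the Inhibitory SVM (ISVM) of Huerta et al. [6].

Up to scale, the reinforced hinge loss of Liu and Yuan [8] is Eq. (5) with $\lambda=L-1$ and $w=\gamma/(1-\gamma)$. It is Fisher consistent exactly when $\gamma\le1/2$, and an angle-based version appears in [18]. Sufficient conditions for the calibration of smooth losses that treat the classes symmetrically are given in [16, 17, 19].

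The loss of Lee et al. [7] is, up to scale, Eq. (3) with $\phi_l=0$ and $\chi_l(t)=[1+t]_+$. Its linear bound is known [1, 2, 4], and Tan and Zhang [14] prove linear bounds for other hinge-like losses. For general polyhedral losses, Frongillo and Waggoner [5] estimate the constant through Hoffman constants. We use their idea of reducing a bound to finitely many probability vectors in Lemmas 12 and 15.

Finally, Mohri and Zhong [9] show that a binary loss with unit slope on $[-s,s]$ has a linear bound with constant $s$. They also consider multiclass sums of pairwise losses, which are not of the form (3). We borrow the word *core* from their work.

## 4. Optimal linear constant and classification calibration domain

**Definition 2.** *The loss (3) has an affine core if there are $\rho,\sigma\ge0$ with $\rho+\sigma>0$ such that, in a neighborhood of $0$, every $\chi_l$ is affine with slope $\rho$ and every $\phi_l$ is affine with slope $-\sigma$.*

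For such a loss, let $-c_l<0<b_l$ be the endpoints, possibly infinite, of the largest interval around $0$ on which both $\phi_l$ and $\chi_l$ are affine. Define

$$
\nu_l=\sup\Big\{s\ge0:\chi_l'(-s)>\frac{\rho-\sigma}{2}\Big\}\in(0,\infty],\qquad T_{ij}=\frac12\sum_{l\ne i,j}\nu_l,
$$

$$
d=\min_{i\ne j}\,\min\{c_i,\ b_i-T_{ij}\}. \tag{6}
$$

The penalties are nonnegative. Hence every $b_l$ is finite if $\sigma>0$, while every $\nu_l$ and $c_l$ is finite if $\sigma=0$. Thus $d\in[-\infty,\infty)$ is well defined.

**Theorem 3.** *For every loss function of the form (3),*

$$
\kappa=\begin{cases}(\rho+\sigma)\,[d]_+&\text{if the loss has an affine core},\\ 0&\text{otherwise}.\end{cases}
$$

*If all penalties are piecewise linear with finitely many pieces, the loss is classification calibrated if and only if it has an affine core and $d>0$.*

*Proof.* Appendix A gives the full argument, which we outline here. Suppose class $j$ wins although class $i$ is more probable. Without increasing the conditional risk, we can arrange that $f_i\le T_{ij}$ and $f_j\ge0$. Moving an amount $d$ from $f_j$ to $f_i$ then gives the lower bound on $\kappa$. For the upper bound, perturbing the uniform distribution forces an affine core and controls its left endpoints. Perturbing distributions whose minimizers tie classes $i$ and $j$ at a level below $T_{ij}$ controls its right endpoints. □

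**Corollary 4.** *The hinge loss (4) is classification calibrated if and only if all $\rho_l$ have a common value $\rho$ and one of the following holds:*

*i) All $\lambda_l$ are negative. The weights $w_l$ are then arbitrary, and*
$$\kappa=\rho\,\min_l\min\{\beta_l,-\lambda_l\}.$$

*ii) All $w_l$ have a common value $w\le\rho$, and $\lambda_i>\frac12\sum_{l\ne i,j}\beta_l$ for all $i\ne j$. In this case*
$$\kappa=(\rho+w)\,\min_{i\ne j}\min\Big\{\beta_i,\ \lambda_i-\frac12\sum_{l\ne i,j}\beta_l\Big\}.$$

*Proof.* An affine core exists exactly when the $\rho_l$ agree and either all $\lambda_l<0$, or all $\lambda_l>0$ and the $w_l$ agree. In the first case, $\sigma=0$, $c_l=\min\{\beta_l,-\lambda_l\}$, $b_l=\infty$, and $\nu_l=\beta_l$. In the second, $\sigma=w$, $c_l=\beta_l$, and $b_l=\lambda_l$. Here $\nu_l=\beta_l$ if $w\le\rho$, and $\nu_l=\infty$ otherwise. Theorem 3 now applies. □

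For the loss (5), this gives

$$
\kappa=\begin{cases}
\min\{1,-\lambda\}&\text{if }\lambda<0,\\[2pt]
(1+w)\min\{1,\ \lambda-\frac{L-2}{2}\}&\text{if }\lambda>\frac{L-2}{2}\text{ and }w\le1,\\[2pt]
0&\text{otherwise}.
\end{cases} \tag{7}
$$

The margin and the weight of the positive examples therefore play different roles. The margin can be arbitrarily large, but a weight above $1$ destroys calibration for every $\lambda\ge0$.

Theorem 3 also covers penalties that are not piecewise linear. For example, take $\phi_l(t)=[L/2-t]_+$, and smooth the negative hinge so that its slope rises linearly from $0$ to $1$ on $[-1-\eta,-1]$. Then $\nu_l=1+\eta$, so $\kappa=[2-(L-2)\eta]_+$. Smoothing over a width of $2/(L-2)$ removes the linear bound, even though the affine core is unchanged.

## 5. Optimal transfer function for Support Vector Machines

We now compute $\psi$ for the loss (5) when $w\le1$ or $\lambda\le0$. By Eq. (7), this range contains every calibrated loss of the form (5). It also contains the $\lambda$-SVM loss for every real $\lambda$. Put

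$$
a=1+w,\qquad \tau=\frac{[1+\lambda]_+}{L},\qquad Q_n=\Big(\frac1n,\ \frac{a}{n(n+1)}\Big).
$$

For integers $1\le r<m\le L$, write $k=r+1$ and define

$$
A_{r,m}=\frac{[1-m\tau]_++ar\,[k\tau-1]_+}{k},
$$

$$
B_{r,m}=\begin{cases}
\dfrac1m+wr\Big[\tau-\dfrac1m\Big]_++\dfrac wa\,(m-k)\Big[\dfrac1m-\tau\Big]_+&\text{if }wr<1,\\[10pt]
\tau+\dfrac{[1-m\tau]_++(wr-1)[k\tau-1]_+}{k}&\text{if }wr\ge1.
\end{cases}
$$

The *lower convex hull* of a finite set of points in the plane is the greatest convex function whose graph lies on or below all of them.

**Theorem 5.** *Consider the loss (5) with $w\le1$ or $\lambda\le0$.*

*i) If $\tau\le1$, then $\psi/L$ is the lower convex hull of the origin, the points $Q_n$ with $n\le L-1$ and $n\tau\ge1$, and the points*

$$
\frac{w}{m+wr}\,\big(1,A_{r,m}\big),\qquad \frac{a}{m-1+wr}\,\big(1,B_{r,m}\big)\qquad(1\le r<m\le L,\ \ r\tau\le1). \tag{8}
$$

*ii) If $\tau>1$, then $\psi/L$ is the lower convex hull of the origin, the points $Q_2,\dots,Q_{L-1}$, and*

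$$
\Big(\frac1a,\ \min\Big\{\frac12,\,1-\frac a3\Big\}\Big),\qquad\Big(1,\ \frac a2+w(\tau-1)\Big). \tag{9}
$$

*Proof.* Appendix B gives the details. We first restrict to decision values that are at least $-1$. For $\tau\le1$, we then decompose each probability vector into vectors whose entries are proportional to $0$, $1/a$, or $1$, and solve the problem exactly for these. For $\tau>1$, we decompose the decision vector instead. □

**Corollary 6.** *Consider the loss (5).*

*i) If $w\le1$ and $0\le\lambda\le(L-2)/2$, the maximum of $R(f)-R^*$ over all distributions and all minimizers $f$ of the $\Psi$-risk is*
$$\epsilon_0=\frac{w}{w+\lceil L/(\lambda+1)\rceil}.$$
*Moreover, no other rule for converting decision vectors into labels makes the loss calibrated.*

*ii) If $w=1$ and $\lambda>(L-2)/2$, then $\psi/L$ is the lower convex hull of the origin, $\big(\frac13,\frac{2\tau-1}{3}\big)$, $(1,\tau)$, and $Q_2,\dots,Q_{L-1}$.*

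*Proof.* i) Here $1/L\le\tau\le1/2$. Apart from the origin, the listed points of height zero are those with $A_{r,m}=0$, that is, with $(r+1)\tau\le1\le m\tau$. The rightmost has $r=1$ and $m=\lceil1/\tau\rceil$. Thus $\psi$ vanishes exactly on $[0,\epsilon_0]$, and Eq. (2) gives the upper bound.

To attain it, let $P$ be proportional to $(a,1,\dots,1,0,\dots,0)$, with $m$ nonzero entries. CASE I of Lemma 15 supplies a minimizer $f$ whose winners include classes $1$ and $2$ and all lie among the first $m$ classes. The same $f$ remains a minimizer when $P_1$ and $P_2$ are exchanged. Whichever winner is predicted, the excess error is $\epsilon_0$ for one of these two distributions. They also have different unique most probable classes, so no rule is correct for both.

ii) If $1/2<\tau\le1$, only $r=1$ occurs in Eq. (8), and $A_{1,m}=2\tau-1$, $B_{1,m}=\tau$. Each family lies on a ray from the origin, so only $m=2$ matters. The point $Q_1$ occurs only for $\tau=1$, when it equals $(1,\tau)$. If $\tau>1$, the points (9) are $Q_2$ and $(1,\tau)$. The additional point with abscissa $1/3$ lies above the chord from the origin to $Q_2$. □

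For the $\lambda$-SVM, the worst excess error of a minimizer thus rises in steps from $1/(L+1)$ at $\lambda=0$ to $1/3$ at $\lambda=(L-2)/2$. It drops to zero as soon as $\lambda$ passes that value. As an example of part ii), the three-class ISVM has $\psi(\epsilon)=\max\{\epsilon,(5\epsilon-1)/2\}$.

## 6. Comparison of margins

Multiplying a loss by a constant multiplies $\kappa$ by the same constant, so comparisons require a normalization. We use $\Psi_y(0)$, the loss of the uninformative decision vector.

**Proposition 7.** *Every loss of the form (3) satisfies $\kappa\le\frac{4}{3L-2}\Psi_y(0)$ for every $y$. Equality holds for the loss (5) with $w=1$ and $\lambda=L/2$.*

*Proof.* We may assume $\kappa>0$. Then $d>0$ and every $\nu_l$ is finite, which forces $\sigma\le\rho$. Also $\nu_l\ge c_l\ge d$, so Eq. (6) gives $b_l\ge Ld/2$. By nonnegativity, $\chi_l(0)\ge\rho d$ and $\phi_l(0)\ge\sigma Ld/2$. Hence

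$$
\Psi_y(0)\ge d\Big(\frac{\sigma L}{2}+(L-1)\rho\Big)=\frac{3L-2}{4}\,\kappa+\frac{(L-2)(\rho-\sigma)d}{4}\ge\frac{3L-2}{4}\,\kappa.
$$

The equality case follows from Eq. (7). □

Table 1 evaluates our formulas for ten classes. Its last column is the margin $100L$ recommended in [12].

**Table 1.** *Exact values for the loss (5) with $w=1$ and $L=10$.*

| $\lambda$ | $\le-1$ | $0.1$ | $1$ (ISVM) | $4$ | $5$ | $9$ (reinforced) | $1000$ |
|---|---|---|---|---|---|---|---|
| $\kappa$ | 1 | 0 | 0 | 0 | 2 | 2 | 2 |
| $\kappa/\Psi_y(0)$ | 1/9 | 0 | 0 | 0 | 1/7 | 1/9 | 2/1009 |
| Worst excess error of a minimizer | 0 | 1/11 | 1/6 | 1/3 | 0 | 0 | 0 |

The linear constant governs small excess errors. Larger margins can give better bounds away from zero. For $w=1$, Corollary 6 gives $\psi(\epsilon)=2\epsilon$ on $[0,1/3]$ when $\lambda=L/2$, but $\psi(\epsilon)\ge2L\epsilon^2/(1+\epsilon)$ when $\lambda\ge L-1$. Increasing $\lambda$ beyond $L-1$ leaves $\psi$ unchanged on $[0,1/2]$. These comparisons concern worst-case risk and do not address the training times studied in [12].

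## 7. Conclusions

We have determined the optimal linear constant of every loss in the class-dependent convex family (3). A linear bound exists exactly when the penalties have common slopes at the origin, not both zero, and those of class $i$ remain affine on a neighborhood of each bounded interval $[0,T_{ij}]$. For the $\lambda$-SVM, this interval is $[0,(L-2)/2]$, so the gap found in [12] is an instance of a general condition. For that loss we have also obtained the entire optimal transfer function, both inside and outside the gap.

Theorem 3 does not decide calibration when $\kappa=0$ and the penalties are not piecewise linear, since a nonlinear bound may still hold. We have not computed $\psi$ for class-dependent parameters, or in the uncalibrated region $w>1$, $\lambda>0$.

## Appendix A: Detailed proof of Theorem 3

Put $g_l(p,t)=p\phi_l(t)+(1-p)\chi_l(t)$, so that $C(P,f)=\sum_lg_l(P_l,f_l)$. When there is an affine core, write $\alpha=\rho+\sigma$. The slope of $g_l(p,\cdot)$ between $-c_l$ and $b_l$ is then $\rho-\alpha p$.

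We use weak duality and the KKT conditions [11] in the following form.

**Property 8.** *Let $G_1,\dots,G_n:\mathbb R\to\mathbb R$ be convex, and consider minimizing $\sum_lG_l(f_l)$ with $\sum_lf_l$ fixed. For any $\mu\in\mathbb R$, the value at a feasible $f$ exceeds the infimum by at most*

$$
\sum_l\Big(G_l(f_l)-\mu f_l-\inf_s\{G_l(s)-\mu s\}\Big). \tag{10}
$$

*The $l$-th term vanishes exactly when $\mu\in\partial G_l(f_l)$. A feasible $f$ is a minimizer if and only if some $\mu$ makes every term vanish.*

Lemmas 9–11 establish the formula for $\kappa$, and Lemma 12 gives the statement about calibration.

**Lemma 9.** *If the loss has an affine core and $d>0$, then $\kappa\ge\alpha d$.*

*Proof.* Since $d>0$, every $\nu_l$ is finite. Let $j$ be a winner of $f$, and suppose $P_i=P_{\max}>P_j$.

We first modify $f$, without increasing $C(P,f)$, so that $f_i\le T_{ij}$ and $f_j\ge0$. Nothing is needed unless $x=f_i-T_{ij}>0$. In that case,

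$$
\sum_{l\ne i,j}(-\nu_l-f_l)=f_i+f_j-2T_{ij}\ge2x.
$$

We can therefore raise coordinates with $f_l<-\nu_l$ by a total of $2x$, taking none above $-\nu_l$. Below $-\nu_l$, the slope of $g_l(P_l,\cdot)$ is at most $\chi_l'\le(\rho-\sigma)/2$. This operation changes the risk by at most $(\rho-\sigma)x$.

At the same time, lower both $f_i$ and $f_j$ by $x$. They remain nonnegative, and on $[0,\infty)$ the slope of $g_l(P_l,\cdot)$ is at least $\rho-\alpha P_l$. The resulting change in risk is at most

$$
-\big(2\rho-\alpha(P_i+P_j)\big)x\le-(\rho-\sigma)x.
$$

Together, the two operations preserve the zero sum and give the required modification.

Now raise $f_i$ by $d$ and lower $f_j$ by $d$. The first move stays at or below $b_i$, and the second stays at or above $-c_j$. By convexity, the risk changes by at most

$$
(\rho-\alpha P_i)d-(\rho-\alpha P_j)d=-\alpha d\,(P_i-P_j).
$$

Thus the original vector satisfies $\mathcal E(P,f)\ge\alpha d\,(P_{\max}-P_j)$. □

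**Lemma 10.** *If $\kappa>0$, the loss has an affine core, and $c_l\ge\kappa/\alpha$ for every $l$.*

*Proof.* Let $P^0$ be the uniform distribution. Every $\chi_l$ tends to infinity at $+\infty$. Hence $C(P,\cdot)$ is coercive on $\mathcal Z$, uniformly for $P$ near $P^0$. The set $F$ of minimizers at $P^0$ is therefore nonempty, convex, and compact. By Property 8, there is $\mu_0$ such that

$$
F=\mathcal Z\cap\prod_lI_l,\qquad I_l=\arg\min_s\{g_l(1/L,s)-\mu_0s\}.
$$

A positive combination of the convex functions $\phi_l$ and $\chi_l$ is affine on the interval $I_l$, so both are affine there. Let $\alpha_l\ge0$ be the slope of $\chi_l-\phi_l$ on $I_l$. If $I_l$ is a single point, choose for $\alpha_l$ a positive number different from all the other $\alpha_i$.

Take $u\in\mathcal Z$ and $f\in F$ with winner $j$. For small $\epsilon>0$, let $f^\epsilon$ minimize $C(P^0+\epsilon u,\cdot)$. Since $C(P^0,f)\le C(P^0,f^\epsilon)$,

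$$
\kappa\epsilon\,(u_{\max}-u_j)\le\mathcal E(P^0+\epsilon u,f)\le\epsilon\sum_yu_y\big(\Psi_y(f)-\Psi_y(f^\epsilon)\big).
$$

As $\epsilon\downarrow0$, the vectors $f^\epsilon$ stay bounded and their limit points lie in $F$. Using $\Psi_y(f)=\sum_l\chi_l(f_l)-(\chi_y-\phi_y)(f_y)$ and $\sum_yu_y=0$, we obtain

$$
\kappa\,(u_{\max}-u_j)\le\max_{\tilde f\in F}\sum_l\alpha_lu_l(\tilde f_l-f_l). \tag{11}
$$

*The slopes agree.* Suppose, after relabeling, that $\alpha_1>\alpha_2$. Consider

$$
u^\pm=\Big(1\pm\eta,\ 1\mp\eta,\ -\tfrac{2}{L-2},\dots,-\tfrac{2}{L-2}\Big).
$$

For small $\eta>0$, the coordinates of $(\alpha_lu_l^+)_l$ and $(\alpha_lu_l^-)_l$ have the same order, including ties. The set $F$ is the intersection of a box with $\mathcal Z$. A point of $F$ therefore maximizes a linear form exactly when no amount can be moved, within $F$, from one coordinate to another with a strictly larger coefficient. Hence the two forms have a common maximizer $f$. By Eq. (11) with $u^+$, its only winner is class $1$. With $u^-$, its only winner is class $2$. This is a contradiction.

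All $\alpha_l$ thus have a common value $\alpha$, and no $I_l$ is a single point. Eq. (11) also rules out $\alpha=0$. On $I_l$, the function $g_l(1/L,\cdot)=\chi_l-(\chi_l-\phi_l)/L$ has slope $\mu_0$. Consequently $\chi_l$ has slope $\rho=\mu_0+\alpha/L$ there, and $\phi_l$ has slope $-\sigma=\rho-\alpha$. Neither depends on $l$.

*The intervals contain a neighborhood of zero.* Let $f\in F$ have winner $j$. Apply Eq. (11) first with $u=P^0-e_j$ and then with $u=e_i-P^0$, $i\ne j$. This gives

$$
f_j-\kappa/\alpha\in I_j,\qquad f_i+\kappa/\alpha\in I_i\quad(i\ne j). \tag{12}
$$

Choose $f\in F$ of least Euclidean norm. If $f\ne0$, Eq. (12) permits a small transfer from a largest coordinate to a smallest one, which reduces the norm. Hence $f=0$. Every class is a winner of $0$, so Eq. (12) yields $[-\kappa/\alpha,\kappa/\alpha]\subseteq I_l$ for all $l$. □

**Lemma 11.** *If $\kappa>0$, then $b_i-T_{ij}\ge\kappa/\alpha$ for all $i\ne j$.*

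*Proof.* There is an affine core by Lemma 10. We claim that

$$
0\le t<T_{ij}\ \text{ and }\ t\le\min\{b_i,b_j\}\quad\Longrightarrow\quad b_i\ge t+\kappa/\alpha. \tag{13}
$$

In proving this we may assume $b_i<\infty$.

Set $f_i=f_j=t$. Choose the other coordinates to minimize $\sum_{l\ne i,j}\chi_l(f_l)$ subject to their sum being $-2t$. A minimizer exists by coercivity, and we can take all its coordinates nonpositive. Indeed, the slopes of the $\chi_l$ are at least $\rho$ to the right of zero and at most $\rho$ to the left. Transferring from a positive coordinate to a negative one, until one of them vanishes, therefore does not increase the objective. With this choice, $j$ is a winner of $f$.

Property 8 gives a common subgradient $\mu_1\in\partial\chi_l(f_l)$ for $l\ne i,j$. Since $t<T_{ij}$, at least one of these coordinates satisfies $f_l>-\nu_l$. Thus

$$
\frac{\rho-\sigma}{2}<\mu_1\le\rho.
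$$

For $l\ne i,j$, put $\sigma_l=-\phi_l'(f_l)\ge\sigma$, so that $\mu_1+\sigma_l>0$. For $z,\epsilon\ge0$, define

$$
\mu=\mu_1-z,\qquad P_j=\frac{\rho-\mu}{\alpha},\qquad P_i=P_j+\epsilon,\qquad P_l=\frac{z}{\mu_1+\sigma_l}\quad(l\ne i,j).
$$

The sum of the entries of $P$ is affine and strictly increasing in $z$. At $z=0$ it equals $2(\rho-\mu_1)/\alpha+\epsilon$, which is below $1$ for small $\epsilon\ge0$. Hence a unique $z>0$, continuous in $\epsilon$, makes $P$ a probability vector. All its entries are positive.

Apply Eq. (10) to the functions $g_l(P_l,\cdot)$ with this $\mu$. The terms with $l\ne i,j$ vanish because $(1-P_l)\mu_1-P_l\sigma_l=\mu$. The term for $j$ vanishes because $\rho-\alpha P_j=\mu$ and $0\le t\le b_j$.

For class $i$, the convex function $s\mapsto g_i(P_i,s)-\mu s$ has subgradient $-\alpha\epsilon$ at $t$. Fix $s_0>b_i$. At least one of $\phi_i,\chi_i$ has a larger right derivative at $s_0$ than in the core. The right derivative of our function at $s_0$ is therefore positive for $\epsilon=0$, and it remains positive for small $\epsilon>0$. The function then attains its minimum in $[t,s_0]$, so

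$$
\kappa\epsilon\le\kappa\,(P_{\max}-P_j)\le\mathcal E(P,f)\le\alpha\epsilon\,(s_0-t).
$$

Dividing by $\epsilon$ and letting $s_0\downarrow b_i$ proves Eq. (13).

If $\min\{b_i,b_j\}<T_{ij}$, then Eq. (13) at $t=\min\{b_i,b_j\}$ gives a contradiction, after exchanging $i$ and $j$ if necessary. Hence $\min\{b_i,b_j\}\ge T_{ij}$. Since $b_i$ and $T_{ij}$ cannot both be infinite, $T_{ij}$ is finite. Letting $t\uparrow T_{ij}$ in Eq. (13) completes the proof. □

The next lemma is a case of [5, Theorem 1]. We include its short argument.

**Lemma 12.** *If all penalties are piecewise linear with finitely many pieces, the loss is classification calibrated if and only if $\kappa>0$.*

*Proof.* A positive $\kappa$ immediately implies calibration. Conversely, divide $\mathcal Z$ into finitely many polyhedra that contain no line and on which all $\Psi_y$ are affine. A nonnegative affine function on such a polyhedron attains its minimum at a vertex. Thus one finite set contains a minimizer of $C(P,\cdot)$ for every $P$.

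It follows that $\Delta_L$ is covered by finitely many polytopes on each of which $\mathcal E(\cdot,f)$ is affine for every $f$. Calibration gives $\kappa_0>0$ such that $\mathcal E(P,f)\ge\kappa_0(P_{\max}-P_j)$ at all their vertices, for all $f$ and all winners $j$. The right side is convex in $P$, so the inequality holds throughout $\Delta_L$. □

## Appendix B: Detailed proof of Theorem 5

In this appendix the loss is (5), with $w\le1$ or $\lambda\le0$. We represent $f$ by the coordinates $v_l=(1+f_l)/L$. They sum to one, they have the same winners as $f$, and they belong to $\Delta_L$ exactly when all $f_l\ge-1$. For $v\in\Delta_L$,

$$
\frac{C(P,f)}{L}=1+w\tau-\sum_lP_l\,h(v_l),\qquad h(s)=s+w\min\{s,\tau\}. \tag{14}
$$

Let $\pi$ be the lower convex hull in the relevant part of Theorem 5. It is nonnegative and convex on $[0,1]$, with $\pi(0)=0$, so it is nondecreasing. To prove $\psi=L\pi$, it suffices to show that

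$$
\mathcal E(P,f)\ge L\,\pi(P_{\max}-P_j) \tag{15}
$$

for every winner $j$, and that each listed point equals $(P_{\max}-P_j,\ \mathcal E(P,f)/L)$ for some $P$, $f$, and winner $j$. The origin is obtained from any minimizer at the uniform distribution.

**Lemma 13.** *It suffices to prove Eq. (15) for $v\in\Delta_L$.*

*Proof.* We may assume $P_j<P_{\max}$, so $P_j<1/2$. By continuity, there is $c\ge0$ such that the coordinates $\tilde f_l=\min\{\max\{f_l,-1\},c\}$ sum to zero. Class $j$ is still a winner of $\tilde f$.

Raising a coordinate to $-1$ does not increase its contribution to the risk. For the lowered coordinates, fix a level $s>c$ and let $S=\{l:f_l>s\}$. The sum of the slopes of $g_l(P_l,\cdot)$ at $s$, over $l\in S$, is

$$
|S|-\big(1+w\,\mathbb I_{[s<\lambda]}\big)\sum_{l\in S}P_l.
$$

This is nonnegative if $\lambda\le0$. It is also nonnegative if $w\le1$, because a nonempty $S$ either has at least two elements or equals $\{j\}$. Integrating over $s$ gives $C(P,\tilde f)\le C(P,f)$. □

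For $x\in[0,1]^L$ and $v\in\Delta_L$, define

$$
D(x,v)=\sum_l\delta(x_l,v_l),\qquad\delta(p,s)=s-p\,h(s)+\tau[ap-1]_+.
$$

The function $\delta(\cdot,s)$ is affine on $[0,1/a]$ and on $[1/a,1]$, and

$$
\delta(0,s)=s,\qquad\delta(1/a,s)=\frac wa[s-\tau]_+,\qquad\delta(1,s)=w[\tau-s]_+. \tag{16}
$$

In particular, $\delta\ge0$ for $s\ge0$. Call $x$ *admissible* if $D(x,v^*)=0$ for some $v^*\in\Delta_L$.

**Lemma 14.** *Let $\tau\le1$. Every $P\in\Delta_L$ can be written as $P=\theta x$ with $\theta>0$ and $x$ admissible. For any such representation and any $v\in\Delta_L$,*

$$
\mathcal E(P,f)=L\theta\,D(x,v). \tag{17}
$$

*Proof.* Let $\theta$ be the least number $\theta\ge P_{\max}$ satisfying $\tau\,|\{l:aP_l>\theta\}|\le1$. If $\lambda\le0$, then $L\tau\le1$ and $\theta=P_{\max}$. If $w\le1$, at most one class has $aP_l>1$. In both cases $\theta\le1$.

Construct $v^*$ by first giving mass $\tau$ to every class with $aP_l>\theta$. If $\theta=P_{\max}$, add the remaining mass to a most probable class. Otherwise, minimality implies $\tau\,|\{l:aP_l\ge\theta\}|>1$. We can then distribute the remainder among the classes with $aP_l=\theta$, giving at most $\tau$ to each. By Eq. (16), $D(P/\theta,v^*)=0$.

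Put $\mu=1-\theta\ge0$. The function $s\mapsto g_l(P_l,s)-\mu s$ is nonincreasing for $s\le-1$. For $s\ge-1$, it differs by a constant from $L\theta\,\delta(P_l/\theta,(1+s)/L)$. It is therefore minimized at $Lv_l^*-1$. By Property 8, the infimum of $C(P,\cdot)$ over $\mathcal Z$ is attained with $v\in\Delta_L$.

Finally, for any admissible representation $P=\theta x$, Eq. (14) shows that $C(P,f)-L\theta D(x,v)$ is constant on $\Delta_L$. The minimum of $D(x,\cdot)$ is zero, which proves Eq. (17). □

**Lemma 15.** *Theorem 5 holds for $\tau\le1$.*

*Proof.* First consider $\xi\in\{0,1/a,1\}^L$, and write $|\xi|=\sum_l\xi_l$. Call a class *low*, *middle*, or *high* according as its entry is $0$, $1/a$, or $1$. Let there be $r$ high and $n$ middle classes. By Eq. (16), $\xi$ is admissible exactly when either $r\ge1$ and $r\tau\le1$, or $r=0$ and $n\tau\ge1$.

For admissible $\xi$, let $M$ be the minimum of $D(\xi,v)$ over $v\in\Delta_L$ with winner $j$. Lemma 14, applied to $P=\xi/|\xi|$, shows that the point

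$$
\frac{1}{|\xi|}\,\big(\xi_{\max}-\xi_j,\ M\big) \tag{18}
$$

is attained. We show that the points (18) with positive abscissa are exactly those listed in Theorem 5 i), apart from the origin. Write $t=v_j$ and $k=r+1$.

**CASE I:** $r\ge1$ and $j$ is a middle class. Put $m=r+n$, so that $|\xi|=(m+wr)/a$.

The high classes carry mass at most $\min\{rt,1-t\}\le r/k$. Hence $D\ge wr[\tau-1/k]_+$. Eq. (16) also gives

$$
D\ge\frac wa(t-\tau),\qquad D\ge\frac wa(1-rt-n\tau).
$$

Averaging these with weights $r/k$ and $1/k$ yields $D\ge\frac wa(1-m\tau)/k$. At most one of $1-m\tau$ and $k\tau-1$ is positive, so $M\ge\frac waA_{r,m}$. Equality is attained as follows, with no mass on the low classes:

- If $m\tau\le1$, give $\tau+(1-m\tau)/k$ to $j$ and to each high class, and $\tau$ to the other middle classes.
- If $k\tau\ge1$, give $1/k$ to $j$ and to each high class.
- If $k\tau<1<m\tau$, give $\tau$ to $j$ and to each high class, and divide the rest equally among the other middle classes.

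This produces the first family in Eq. (8).

**CASE II:** $r\ge1$ and $j$ is a low class. Put $m=r+n+1$, so that $|\xi|=(m-1+wr)/a$. We claim that

$$
M=\min_{1/m\le t\le1/k}q(t),\qquad q(t)=t+wr[\tau-t]_++\frac wa[1-kt-n\tau]_+. \tag{19}
$$

For $t$ in this interval, the value $q(t)$ is attained by giving $t$ to $j$ and to each high class, and dividing the rest equally among the middle classes.

Conversely, let $z$ be the mass on the low classes other than $j$. Since $j$ wins, $z\ge[1-mt]_+$ and

$$
D\ge t+z+wr[\tau-t]_++\frac wa[1-kt-z-n\tau]_+.
$$

The right side is nondecreasing in $z$, so $D\ge q(t)$. It remains to treat values of $t$ outside $[1/m,1/k]$:

- If $t<1/m$, substituting $z=1-mt$ gives $D\ge1-(m-1)t+wr[\tau-t]_++\frac wa\,n[t-\tau]_+$. This expression decreases in $t$ and equals $q(1/m)$ at $t=1/m$.
- If $t>1/k$, the high classes carry mass less than $r/k$. Hence $D\ge1/k+wr[\tau-1/k]_+=q(1/k)$.

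This proves Eq. (19). To evaluate it, note that $wk/a<1$ exactly when $wr<1$. For $t\ge1/m$, the two positive parts in $q$ are never both nonzero. If $wr<1$, the function $q$ therefore increases, and its minimum is at $1/m$. If $wr\ge1$, it is nonincreasing up to $t_0=\tau+[1-m\tau]_+/k\ge1/m$ and increasing afterwards, so its minimum is at $\min\{t_0,1/k\}$. In both situations $M=B_{r,m}$. This produces the second family in Eq. (8).

**CASE III:** $r=0$ and $j$ is a low class. Here $n\le L-1$, $n\tau\ge1$, and $|\xi|=n/a$. The low classes carry mass at least $\max\{t,1-nt\}\ge1/(n+1)$. The uniform vector on $j$ and the middle classes has $D=1/(n+1)$. Thus $M=1/(n+1)$, which produces $Q_n$.

We have shown that all listed points are attained, and that

$$
D(\xi,v)\ge|\xi|\;\pi\Big(\frac{\xi_{\max}-\xi_j}{|\xi|}\Big) \tag{20}
$$

for every admissible $\xi\in\{0,1/a,1\}^L$ and every $v\in\Delta_L$ with winner $j$.

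Now let $P$ be arbitrary, and write $P=\theta x$ with $D(x,v^*)=0$. Each $x_l$ lies in $[0,1/a]$ or $[1/a,1]$. Round it randomly to an endpoint $\xi_l$ of that interval, with $\mathbb E\xi_l=x_l$. Then $\mathbb E D(\xi,v)=D(x,v)$ for every $v$. In particular $D(\xi,v^*)=0$ almost surely, so $\xi$ is almost surely admissible.

The weights $\theta|\xi|$ have mean one. By Eq. (17), Eq. (20), Jensen's inequality, and the monotonicity of $\pi$,

$$
\frac{\mathcal E(P,f)}{L}\ge\mathbb E\Big[\theta|\xi|\;\pi\Big(\frac{\xi_{\max}-\xi_j}{|\xi|}\Big)\Big]\ge\pi\big(\theta\,\mathbb E[\xi_{\max}-\xi_j]\big)\ge\pi(P_{\max}-P_j).
$$

Together with Lemma 13, this proves Eq. (15). □

**Lemma 16.** *Theorem 5 holds for $\tau>1$.*

*Proof.* Here $w\le1$. In the coordinate $v_l$, the function $g_l(P_l,\cdot)/L$ has slopes $-wP_l$, $1-aP_l$, and $1-P_l$ on $(-\infty,0)$, $(0,\tau)$, and $(\tau,\infty)$, respectively.

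Let $v\in\Delta_L$ have winner $j$, let $P_i=P_{\max}$, and suppose $\epsilon=P_i-P_j>0$. Passing from $e_i$ to $\tau e_i-(\tau-1)e_j$ changes $C/L$ by $(\tau-1)(1-a\epsilon-P_j)$. Comparing $v$ with these two vectors gives

$$
\frac{\mathcal E(P,f)}{L}\ge a\big(P_i-\langle P,v\rangle\big)+(\tau-1)[a\epsilon-1]_+.
$$

The vector $v$ is a mixture of uniform vectors on its nonempty upper level sets, all of which contain $j$. On such a set of size $k$, the average of the probabilities is at most $P_i-\epsilon/k$ and at most $1/k$. Since $P_i\ge\epsilon$,

$$
\frac{\mathcal E(P,f)}{L}\ge H(\epsilon):=a\min_{2\le k\le L}\max\Big\{\frac\epsilon k,\ \epsilon-\frac1k\Big\}+(\tau-1)[a\epsilon-1]_+.
$$

We have omitted $k=1$, since it gives a value at least as large as $k=2$. We now check that $H\ge\pi$.

**CASE I:** $\epsilon\le1/2$. The last term of $H$ vanishes. Let $\pi_0$ be the polygon through the origin and $Q_{L-1},\dots,Q_1$. It interpolates the convex function $a\epsilon^2/(1+\epsilon)$, so it is convex with slopes less than $a$. The graph of $a\max\{\epsilon/k,\epsilon-1/k\}$ follows the chord from the origin to $Q_{k-1}$ and then continues with slope $a$. Hence $H\ge\pi_0$. Also $\pi_0\ge\pi$ on $[0,1/2]$, because all its vertices there are listed points.

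**CASE II:** $\epsilon\ge1/2$. Now

$$
H(\epsilon)=a\min\{\epsilon/2,\ \epsilon-1/3\}+(\tau-1)[a\epsilon-1]_+.
$$

This function is concave on $[1/2,1/a]$ and on $[1/a,1]$. At the endpoints of these intervals, its graph passes through $Q_2$ and the two points (9). Hence $H\ge\pi$.

Eq. (15) follows by Lemma 13. It remains to attain the listed points.

- For $Q_n$ with $2\le n\le L-1$, let $P$ be uniform on $n$ classes, one of which is $i$. Let $v$ be uniform on these classes and one further class $j$. Property 8 with $\mu=1-a/n\in[0,1]$ shows that $e_i$ is a minimizer. Thus $\mathcal E/L=a/n-a/(n+1)$.
- For $\epsilon\in\{1/a,1\}$, take $P=(\epsilon,1-\epsilon,0,\dots,0)$ and $j=3$. Since $a\epsilon\ge1\ge a(1-\epsilon)$, Property 8 with $\mu=0$ shows that $\tau e_1-(\tau-1)e_3$ is a minimizer. The better of the uniform vectors on $\{1,3\}$ and $\{1,2,3\}$ then has $\mathcal E/L=H(\epsilon)$. □
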